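# Forced Agreement Concerning Effect-Measure Modification: A Classification for Analytic Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two effect measures can disagree about which of two strata shows the larger effect. Shannin and Brumback proved that if the two relative risks agree, then so do the two cumulative hazard ratios, the risk difference, and the odds ratio. We find every theorem of this form among effect measures given by real analytic links with positive derivative. Agreement of two such measures forces a third exactly when the third link is a nonnegative combination of the first two, up to a constant, or when its curvature lies between theirs and all three links are symmetric about each point where their curvatures cross. For each of the fifteen pairs of the six measures above, we find all forced continuous links, with no smoothness assumption. This proves five conjectures of Shannin and Brumback. It also shows that agreement of the risk difference and the odds ratio carries over to the probit and arcsine scales. Finally, for independent uniform (0,1) risks, the six measures rank $K$ strata identically with probability $C_{K+1}/(K+1)!$, where $C_n$ is the $n$th Catalan number. The case $K=2$ is the known value 5/6.

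**Keywords:** Effect-Measure Modification, Link Functions, Relative Risks, Cumulative Hazard Ratios, Odds Ratio, Risk Difference

## 1 Introduction

The subpopulation that responds more to an exposure on one scale may respond less on another. [1, 2] Let $p_1,p_2$ be the control and exposure risks in one stratum, and let $p_3,p_4$ be those in a second. Shannin and Brumback [2] compared strata using six effect measures:

$$\mathrm{RR}=\frac{p_2}{p_1},\quad \mathrm{RR}^*=\frac{1-p_1}{1-p_2},\quad \mathrm{HR}=\frac{\log(1-p_2)}{\log(1-p_1)},\quad \mathrm{HR}^*=\frac{\log p_1}{\log p_2},$$

$\mathrm{OR}=\mathrm{RR}\cdot\mathrm{RR}^*$, and $\mathrm{RD}=p_2-p_1$. Their theorem says that all six agree about the direction of modification whenever RR and RR\* do. They showed that this has probability 5/6 for independent uniform risks, and they conjectured five further implications from a simulation. Earlier work gives conditions under which a direction of modification passes between RR, RD, and OR. [1, 3]

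These results concern particular measures. We ask, in general, when agreement of two measures *forces* a third to agree with them. Each of the six measures is an increasing function of a difference $g(p_2)-g(p_1)$ for a *link* $g$, and our main theorem answers the question for all analytic links with positive derivative. There are three mechanisms:

- The curvatures of the two links never cross, and the third curvature lies between them.
- The curvatures cross, the third lies between them, and all three links are symmetric about each crossing.
- The third link is a nonnegative combination of the other two, up to a constant.

The first mechanism rests on the classical comparison of functions by relative convexity. [4, 5] We show that it accounts for the theorem of [2] and all five conjectures. The second applies to RD and OR. The main work is to prove that there is no fourth: a single asymmetric crossing rules out everything except linear combinations.

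Section 2 introduces links and their curvature, and Section 3 gives two criteria for forced agreement. Section 4 revisits two data sets in which the relative risks disagree. Section 5 proves the classification. Section 6, together with Appendix B, removes the smoothness assumption on the third link when the first two are among the six measures, and lists all implications among those six. Appendix A computes probabilities of agreement, including the formula for $K$ strata. Appendix C shows that the general classification fails for links that are only infinitely differentiable.

## 2 Links and Their Curvature

### 2.1 Links

All risks lie in $(0,1)$. A *link* is a continuous, strictly increasing function $g:(0,1)\to\mathbb R$. An *analytic link* is a real analytic link with $g'>0$. The direction of modification on the scale $g$ is the sign of

$$\Delta g=[g(p_4)-g(p_3)]-[g(p_2)-g(p_1)].$$

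As in [2], two measures *agree* unless they point in opposite directions; that is, they agree when $\Delta f\,\Delta g\ge0$. A set of measures agrees when each pair in it does. Exchanging the strata reverses every sign. We use the name of a measure for its link as well.

### 2.2 The Curvature Index

For a twice differentiable link with $g'>0$, define

$$\theta_g(p)=1-p+p(1-p)\frac{g''(p)}{g'(p)}.$$

This is the Arrow–Pratt index [5], rescaled so that the two relative risks receive the values 0 and 1. The chain rule gives

$$(f\circ h^{-1})''(h(p))=\frac{f'(p)}{p(1-p)\,h'(p)^2}\,\big[\theta_f(p)-\theta_h(p)\big].\tag{1}$$

| Measure | Link | Index $\theta(p)$ |
|---|---|---|
| RR | $\log p$ | $0$ |
| HR | $\log(-\log(1-p))$ | $1+p/\log(1-p)$ |
| OR | $\log(p/(1-p))$ | $p$ |
| HR\* | $-\log(-\log p)$ | $-(1-p)/\log p$ |
| RR\* | $-\log(1-p)$ | $1$ |
| RD | $p$ | $1-p$ |

*Table 1: All six measures have analytic links. The first five are ordered by their indices.*

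Applying $x<-\log(1-x)<x/(1-x)$ at $x=p$ and at $x=1-p$ gives

$$\theta_{\mathrm{RR}}<\theta_{\mathrm{HR}}<\theta_{\mathrm{OR}}<\theta_{\mathrm{HR}^*}<\theta_{\mathrm{RR}^*}\quad\text{on }(0,1).\tag{2}$$

We call these five measures, in this order, *the chain*. The index of RD stays strictly between 0 and 1. As $p$ increases, it drops below the index of HR\* at $1/e$, below that of OR at $1/2$, and below that of HR at $1-1/e$.

### 2.3 Crossings and Centers of Symmetry

A *crossing* of $f$ and $g$ is a point of $(0,1)$ at which $\theta_f-\theta_g$ changes sign. For analytic links, crossings do not accumulate inside $(0,1)$.

A point $c$ is a *center of symmetry* of $f,g,h$ if, for each $p$ near $c$, there is a risk $\bar p$ with

$$k(p)+k(\bar p)=2k(c)\qquad\text{for all three of }k=f,g,h.$$

Equivalently, after subtracting their values at $c$, any two of the links are odd functions of the remaining one near $c$.

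## 3 Forced Agreement

We say that $f$ and $g$ *force* $h$ if $\{f,g,h\}$ agrees at every quadruple of risks at which $f$ and $g$ agree. Forcing by any nonempty set of links is defined in the same way.

### 3.1 Equivalent Forms

**Lemma 1.** *For links $f,g,h$, the following are equivalent:*

*(a) $f$ and $g$ force $h$.*

*(b) $\Delta f\ge0$ and $\Delta g\ge0$ imply $\Delta h\ge0$.*

*(c) $\Delta h=0$ implies $\Delta f\,\Delta g\le0$.*

*When they hold, $\Delta f=\Delta g=0$ implies $\Delta h=0$.*

Proof: Suppose (c) fails. Exchanging strata if necessary, we have $\Delta f,\Delta g>0=\Delta h$. Lowering $p_4$ slightly gives $\Delta f,\Delta g>0>\Delta h$, so (a) fails.

Suppose (b) fails, so that $\Delta f,\Delta g\ge0>\Delta h$. Raise $p_1$ and $p_4$ linearly to a common value larger than all four risks. All three contrasts strictly increase, and $\Delta h$ ends positive. When $\Delta h$ reaches zero, the other two are positive, so (c) fails.

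Finally, (b) and its counterpart with the strata exchanged give both (a) and the last assertion. ∎

To use (c), write $F=f\circ h^{-1}$ and $G=g\circ h^{-1}$. If $\Delta h=0$, then $\{h(p_1),h(p_4)\}=\{m\pm s\}$ and $\{h(p_2),h(p_3)\}=\{m\pm t\}$ for some $m$ and some $s,t\ge0$. With $S_F(t)=F(m+t)+F(m-t)$, and $S_G$ defined likewise,

$$\Delta f=S_F(s)-S_F(t),\qquad \Delta g=S_G(s)-S_G(t).\tag{3}$$

Hence $f$ and $g$ force $h$ whenever, for every $m$, the functions $S_F$ and $S_G$ are monotone in opposite directions for $t\ge0$. Here and below, monotonicity is weak unless we say otherwise.

### 3.2 Ordered Pairs

**Lemma 2.** *Let $f,g,h$ be links, and let $I\subseteq(0,1)$ be an interval such that $g\circ f^{-1}$ is convex on $f(I)$. If $f$ and $g$ force $h$, then $h\circ f^{-1}$ is convex on $f(I)$ and $h\circ g^{-1}$ is concave on $g(I)$. When $I=(0,1)$, the converse holds.*

Proof: Given $p_1,p_4\in I$, choose $p_2=p_3$ so that $\Delta f=0$. Convexity gives $\Delta g\ge0$, so $\Delta h\ge0$. Thus the continuous function $h\circ f^{-1}$ is midpoint convex, and hence convex. Choosing $p_2=p_3$ so that $\Delta g=0$ instead gives $\Delta f\le0$ and so $\Delta h\le0$. Thus $h\circ g^{-1}$ is concave.

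Conversely, the two conditions make $F$ concave and $G$ convex. Then $S_F$ is nonincreasing and $S_G$ is nondecreasing, and (3) applies. ∎

## 4 Case Studies: When the Relative Risks Disagree

We take two sets of risks from [2] and treat them as exact. In both, RR and RR\* disagree, so the hypothesis of the theorem in [2] fails. The implications we use are proved in Section 6.

### 4.1 COVID-19 Mortality

The risks of death in Italy and Mexico were $(0.009,0.075)$ at ages 40–49 and $(0.106,0.253)$ at ages 60–69. RR\* is larger in the older group. However, RR (8.33 vs. 2.39) and HR\* (1.82 vs. 1.63) are both larger in the younger group. These two comparisons determine the direction on every scale whose index lies between theirs, including HR and OR.

### 4.2 HCV Treatment

The risks of failure under two treatments were $(0.05263,0.15)$ for one endpoint and $(0.26316,0.35)$ for another. RR\* is larger for the second endpoint. However, RD (0.097 vs. 0.087) and OR (3.18 vs. 1.51) are both larger for the first. It follows that the probit and arcsine differences are also larger for the first. Direct calculation gives 0.58 vs. 0.25 and 0.17 vs. 0.09.

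## 5 Theorem: Two Analytic Links Force a Third Only Through Order, Symmetry, or Linearity.

**Theorem 1.** *Let $f,g,h$ be analytic links. Then $f$ and $g$ force $h$ if and only if at least one of the following holds.*

*(i) Order: $f$ and $g$ have no crossing, and $\theta_h$ lies weakly between $\theta_f$ and $\theta_g$ at every point.*

*(ii) Symmetry: $f$ and $g$ have a crossing, every crossing is a center of symmetry of $f,g,h$, and $\theta_h$ lies weakly between $\theta_f$ and $\theta_g$ at every point.*

*(iii) Linearity: $h=\alpha f+\beta g+\gamma$ for constants $\alpha,\beta\ge0$ and $\gamma\in\mathbb R$.*

Section 5.1 proves sufficiency. Sections 5.2–5.5 prove necessity.

### 5.1 If (i), (ii), or (iii) holds, then $f$ and $g$ force $h$.

Case (iii) follows from Lemma 1(b). Case (i) follows from (1) and Lemma 2.

Suppose (ii) holds. Let $F,G$ be as in (3), defined on $J=h((0,1))$. The images of the crossings divide $J$ into intervals. By (1), the derivatives $F'$ and $G'$ are monotone in opposite directions on each of them.

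*Suppose there is exactly one crossing $c$.* Normalize $h(c)=0$. By symmetry, $F'$ and $G'$ are even near 0. By analyticity, they are even on $J\cap(-J)$. Reading their values from the longer side of $J$, we can write

$$F'(u)=\varphi(|u|),\qquad G'(u)=\psi(|u|)\qquad(u\in J),\tag{4}$$

where $\varphi$ and $\psi$ are monotone in opposite directions. Then

$$S_F'(t)=\varphi(|m+t|)-\varphi(|m-t|),$$

and likewise for $G$. For $t>0$, the sign of $|m+t|-|m-t|$ is the sign of $m$. So $S_F$ and $S_G$ are monotone in opposite directions, and (3) applies.

*Suppose there are at least two crossings.* By an increasing affine change of $h$, we may assume that two consecutive crossings have images $0$ and $\pi$. Near each of these points, $F'$ is even about that point. Therefore the even, $2\pi$-periodic extension of $F'|_{[0,\pi]}$ is analytic on $\mathbb R$. By the identity theorem, it equals $F'$ throughout $J$. The same holds for $G'$. Thus

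$$F'(u)=\varphi(\cos u),\qquad G'(u)=\psi(\cos u),$$

with $\varphi$ and $\psi$ monotone in opposite directions on $[-1,1]$. Extend $F$ and $G$ to $\mathbb R$ by integration.

Now $S_F'(t)=\varphi(\cos(m+t))-\varphi(\cos(m-t))$ is odd and $2\pi$-periodic. So $S_F$ is even and $2\pi$-periodic, as is $S_G$, and we may take $s,t\in[0,\pi]$ in (3). On that interval,

$$\cos(m+t)-\cos(m-t)=-2\sin m\sin t$$

does not change sign. Hence $S_F$ and $S_G$ are monotone in opposite directions on $[0,\pi]$, which gives Lemma 1(c).

### 5.2 If $f$ and $g$ force $h$, then $\theta_h$ lies between $\theta_f$ and $\theta_g$.

Take $t=0$ in (3) and let $s\to0$. Then $\Delta f/s^2\to F''(m)$ and $\Delta g/s^2\to G''(m)$. Lemma 1(c) gives $F''(m)G''(m)\le0$. By (1), this says $(\theta_f-\theta_h)(\theta_g-\theta_h)\le0$.

### 5.3 A forced link satisfies two differential equations.

Near a crossing, we can place one stratum on each side so that neither $f$ nor $g$ shows any modification. A forced link must show none either, and this restricts it severely.

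**Lemma 3.** *Let analytic links $f,g$ force an analytic link $h$. Put $A=g\circ f^{-1}$ and $H=h\circ f^{-1}$, and put $R=H''/A''$ where $A''\ne0$. Let $b$ be a smooth map from an open subinterval $U$ of $f((0,1))$ into $f((0,1))$ with*

$$A'(b(x))=A'(x),\qquad A''(x)\,A''(b(x))<0.$$

*Then, on $U$,*

$$H'(b(x))=H'(x),\qquad \big(b'(x)^2-1\big)R'(x)=0.\tag{5}$$

Proof: We work near a fixed point of $U$ and abbreviate $b(x)$ to $b$. The difference quotient

$$D_\varepsilon A(x)=\frac{A(x+\varepsilon)-A(x-\varepsilon)}{2\varepsilon}=A'(x)+\frac{\varepsilon^2}{6}A'''(x)+O(\varepsilon^4)$$

extends smoothly to $\varepsilon=0$ and is even in $\varepsilon$. Since $A''(b)\ne0$, the implicit function theorem gives a unique smooth $b_\varepsilon(x)$ near $b$ with $D_\varepsilon A(b_\varepsilon(x))=D_\varepsilon A(x)$. By uniqueness it is even in $\varepsilon$, so $b_\varepsilon=b+\lambda(x)\varepsilon^2+O(\varepsilon^4)$. Comparing coefficients of $\varepsilon^2$ gives

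$$A'''(x)=A'''(b)+6\lambda A''(b).\tag{6}$$

Choose risks $p_1,p_2,p_3,p_4$ whose $f$-values are $x-\varepsilon$, $x+\varepsilon$, $b_\varepsilon-\varepsilon$, $b_\varepsilon+\varepsilon$. Then $\Delta f=\Delta g=0$, so Lemma 1 gives

$$H(x+\varepsilon)-H(x-\varepsilon)=H(b_\varepsilon+\varepsilon)-H(b_\varepsilon-\varepsilon).\tag{7}$$

The coefficients of $\varepsilon$ and $\varepsilon^3$ yield

$$H'(x)=H'(b),\qquad H'''(x)=H'''(b)+6\lambda H''(b).\tag{8}$$

Differentiating $A'(x)=A'(b)$ and $H'(x)=H'(b)$, we get $A''(x)=A''(b)b'$ and $H''(x)=H''(b)b'$. Hence

$$R(x)=R(b),\qquad R'(x)=R'(b)\,b'.\tag{9}$$

Next, substitute $H''=RA''$ and $H'''=R'A''+RA'''$ into the second equation of (8):

$$R'(x)A''(x)+R(x)A'''(x)=R'(b)A''(b)+R(b)\big[A'''(b)+6\lambda A''(b)\big].$$

By (6) and (9), the second terms on the two sides are equal. What remains is $R'(b)=R'(x)b'$. Together with (9), this gives $R'(x)=(b')^2R'(x)$. ∎

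### 5.4 A forced linear combination has nonnegative coefficients when the indices differ.

Suppose that $f$ and $g$ force a link $h=\alpha f+\beta g+\gamma$, and that $\theta_f(p)\ne\theta_g(p)$ at some $p$. Take $p_2=p_3=p$, and let $f(p_1)=f(p)-t$ and $f(p_4)=f(p)+t$. Then $\Delta f=0$, and (1) gives $\Delta g\ne0$ for small $t>0$. Exchanging strata if necessary, $\Delta g>0$. Lemma 1(b) gives $\beta\,\Delta g=\Delta h\ge0$, so $\beta\ge0$. Reversing the roles of $f$ and $g$ gives $\alpha\ge0$.

### 5.5 If $f$ and $g$ force $h$, then either (iii) holds or every crossing is a center of symmetry.

Let $c$ be a crossing, and normalize $f(c)=0$. By (1), $A''$ changes sign at 0, and this zero is isolated. Thus $A'$ is strictly monotone in opposite directions on the two sides of 0. For small $\delta$, each $x\in(0,\delta)$ has a unique partner $b(x)<0$ near 0 with $A'(b(x))=A'(x)$. The map $b$ is analytic, $b'<0$, and $b(x)\to0$ as $x\to0$.

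Lemma 3 applies. Both $R'$ and $(b')^2-1$ are analytic on $(0,\delta)$, and their product vanishes. So one of them vanishes identically.

- If $R'\equiv0$, then $H''=\beta A''$ on $(0,\delta)$ for a constant $\beta$. By analyticity this holds on all of $f((0,1))$. Hence $h=\alpha f+\beta g+\gamma$, and Section 5.4 gives (iii).
- If $(b')^2\equiv1$, then $b(x)=-x$. So $A'$ is even near 0, and by (5) so is $H'$. Hence $c$ is a center of symmetry.

### 5.6 Conclusion

Suppose $f$ and $g$ force $h$ and (iii) fails. By Section 5.2, $\theta_h$ lies between the other two indices. By Section 5.5, every crossing is a center of symmetry. Thus (i) or (ii) holds. Together with Section 5.1, this proves Theorem 1. ∎

## 6 Theorem: For Each Pair of the Six Measures, the Forced Links Can Be Listed Without Assuming Smoothness.

**Theorem 2.** *Let $h$ be any link, not necessarily differentiable.*

*(a) Let $(f,g)$ be two members of the chain in increasing order, or $(\mathrm{RR},\mathrm{RD})$, or $(\mathrm{RD},\mathrm{RR}^*)$. They force $h$ if and only if $h\circ f^{-1}$ is convex and $h\circ g^{-1}$ is concave.*

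*(b) RD and OR force $h$ if and only if $h(p)+h(1-p)$ is constant, $h$ is convex on $[1/2,1)$, and $z\mapsto h(e^z/(1+e^z))$ is concave on $[0,\infty)$.*

*(c) Let $g$ be the link of either cumulative hazard ratio. Then RD and $g$ force $h$ if and only if $h(p)=\alpha p+\beta g(p)+\gamma$ with $\alpha,\beta\ge0$.*

### 6.1 Twelve pairs force exactly the links between them.

For each pair in (a), we have $\theta_f<\theta_g$. By (1), $g\circ f^{-1}$ is convex, so Lemma 2 proves (a).

In particular, RR and RR\* force $h$ exactly when $\log h^{-1}$ and $\log(1-h^{-1})$ are both concave. For distribution functions, this property is known as bi-log-concavity. [6] It therefore describes all links to which the theorem of [2] extends.

### 6.2 RD and OR force exactly the symmetric links between them.

Suppose RD and OR force $h$. At the risks $(p,\frac12,\frac12,1-p)$, neither shows modification. Lemma 1 gives $h(p)+h(1-p)=2h(\frac12)$. Lemma 2 with $I=[\frac12,1)$ gives the other two conditions.

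Conversely, assume the conditions and normalize $h(\frac12)=0$. Take $f(p)=p-\frac12$, and let $g$ be the logit link. Then $F$ and $G$ are continuous and odd. For nonnegative arguments, $F$ is concave and $G$ is convex. They are therefore locally absolutely continuous and satisfy (4) almost everywhere. The argument following (4) proves (b).

Two familiar links meet these conditions. By (1), it suffices to check symmetry and that the index lies between $p$ and $1-p$. The arcsine link $\arcsin\sqrt p$ is symmetric and has constant index $1/2$.

The probit link $\Phi^{-1}$ is also symmetric. Its index condition says that the normal distribution lies between the uniform and the logistic in van Zwet's ordering of symmetric distributions. [7] Explicitly, with $\phi=\Phi'$, we need

$$0\le\frac{z}{\phi(z)}\le\frac{2\Phi(z)-1}{\Phi(z)(1-\Phi(z))}\qquad(z>0).$$

Put $D=\phi\,(2\Phi-1)/z-\Phi(1-\Phi)$. Then $D'=\phi\,[2z\phi-(2\Phi-1)]/z^2$. This is negative, because $2\Phi(z)-1=2\int_0^z\phi>2z\phi(z)$. Since $D\to0$ at infinity, $D>0$, as required.

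### 6.3 RD and a cumulative hazard ratio force only their nonnegative combinations.

Sufficiency follows from Lemma 1(b). For necessity, note that the reflection $k(p)\mapsto-k(1-p)$ preserves forcing. It exchanges HR with HR\* and fixes RD up to a constant. So we may take $f(p)=p$ and $g(p)=-\log(-\log p)$. In the notation of Lemma 3, $A=g$ and $H=h$.

The function $w=1/g'=-p\log p$ increases on $(0,1/e)$, decreases on $(1/e,1)$, and tends to 0 at both ends. Thus $w(b(x))=w(x)$ defines a diffeomorphism $b:(1/e,1)\to(0,1/e)$ satisfying the hypotheses on $b$ in Lemma 3. Its derivative is

$$b'(x)=\frac{1+\log x}{1+\log b}<0.$$

If $b'(x)=-1$, then $x=e^{s-1}$ and $b=e^{-s-1}$ for some $s\in(0,1)$. The equation $w(b)=w(x)$ becomes $2s=\log\frac{1+s}{1-s}$. This is impossible, since the right side equals $2(s+s^3/3+\cdots)$. So $(b')^2-1$ never vanishes.

Appendix B shows that (5) holds in the sense of distributions when $h$ is only continuous. Hence $R'=0$ on $(1/e,1)$, and $h'=\alpha+\beta g'$ there. Since $h'\circ b=h'$ and $g'\circ b=g'$, the same equation holds on $(0,1/e)$. Thus $h(p)-\alpha p-\beta g(p)$ is constant on each side of $1/e$, and the constants match by continuity. Section 5.4 gives $\alpha,\beta\ge0$. This completes the proof of Theorem 2. ∎

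### 6.4 The six measures have exactly eighteen patterns of nonzero signs.

**Corollary.** *A pattern of nonzero signs for the six measures occurs if and only if either all six signs are equal or the sign changes exactly once along the chain. In the second case, RD may have either sign. Consequently, a nonempty subset of the six forces a measure outside it if and only if that measure lies between two chain members of the subset, or that measure is RD and the subset contains both relative risks.*

Proof: By (1), (2), and Theorem 2(a), two chain members force every member between them, and RR and RR\* force RD. This excludes all other patterns. With Lemma 1(b), it also proves the stated implications.

The two constant patterns occur when $p_1=p_2$ and $p_3\ne p_4$. For the others, take $p_2=p_3=p$, $p_1=p-t$, and $p_4=p+t-\mu t^2$. For each of the six links $k$,

$$\Delta k=\big[k''(p)-\mu k'(p)\big]t^2+O(t^3).$$

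The bracket has the sign of $\theta_k(p)-\tau$, where $\tau=1-p+p(1-p)\mu$ can be any real number. By Section 2.2, we can choose $p$ to put $\theta_{\mathrm{RD}}(p)$ strictly inside any one of the four gaps in (2). Choose $\tau$ in the same gap, on either side of $\theta_{\mathrm{RD}}(p)$, and take $t$ small. This gives eight patterns, and exchanging strata gives eight more.

These patterns refute every other implication. Suppose a chain member $E$ outside the subset does not lie between two of its members. Put the sign change between $E$ and the chain members of the subset (anywhere, if there are none), and give RD the sign opposite to that of $E$. Suppose instead that the subset omits RD and a relative risk. Put the sign change next to that relative risk, and give RD the same sign as that relative risk. ∎

There are thus exactly eleven implications from a pair of the six measures to a third.

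| Agreeing pair | Forced measures | Status in [2] |
|---|---|---|
| RR, RR\* | HR, OR, HR\*, RD | proved |
| RR, HR\* | HR, OR | HR conjectured |
| HR, RR\* | OR, HR\* | HR\* conjectured |
| RR, OR | HR | conjectured |
| HR, HR\* | OR | conjectured |
| OR, RR\* | HR\* | conjectured |

*Table 2: All five conjectures hold. The nine pairs not shown force none of the other measures.*

## 7 Discussion

For analytic links, forced agreement can be decided by comparing three curvature indices, inspecting the crossings, and checking for a linear relation. Among the six measures, twelve pairs are governed by order, one by symmetry, and two by linearity.

### 7.1 Relation to existing literature

Several of our tools come from other fields. Lemma 2 is the Jensen-type argument used to compare quasi-arithmetic means and degrees of risk aversion. [4, 5] The convexity conditions in Theorem 2(a) and 2(b) are van Zwet's two orderings of distributions. [7] The idea that a family of identities such as (7) should make a curve rigid was suggested by Lie's theory of double translation surfaces [8], although we use no result from that theory.

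Theorem 1 also has a reading in social choice. If links are utilities, then the sign of $\Delta g$ compares the even-chance lottery on $\{p_1,p_4\}$ with the one on $\{p_2,p_3\}$, and Lemma 1(b) is the Pareto principle. Harsanyi derived linear aggregation from that principle applied to all lotteries. [9] Theorem 1 lists the additional possibilities that arise for two individuals, with analytic utilities of positive derivative, when only even chances are compared.

### 7.2 How to apply

A reader who knows that two measures agree can use Table 2 to fill in others, even if the relative risks disagree or are unreported. For a link outside the table, Theorem 2 says whether the inference is valid. If it is not, there are risks at which the inference fails. These statements concern the underlying risks, so sampling uncertainty in the two reported directions must still be assessed.

### 7.3 Future Research

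- We classify forcing by three or more measures only within the six. The problem for general links remains open.
- Theorem 1 needs analyticity (Appendix C). We do not have an explicit classification for arbitrary smooth links whose indices cross.
- Measures that are not given by a link fall outside Theorems 1 and 2.

## Appendix A

In this appendix, all risks are independent and uniform on $(0,1)$. Ties have probability zero, and we ignore them. We extend the probability 5/6 of [2] in two directions.

### Theorem 3: For independent uniform risks, the six measures rank $K$ strata identically with probability $C_{K+1}/(K+1)!$.

Here $C_n=\frac1{n+1}\binom{2n}{n}$. For $K=2,3,4,5$, the probabilities are $5/6$, $7/12$, $7/20$, and $11/60$.

Proof: By Table 2, it suffices to consider RR and RR\*. Represent a stratum by the point $(x,y)$ of its control and exposure risks. Write $P\prec Q$ if both relative risks are smaller at $P$ than at $Q$. We want the probability that $K$ uniform points in the unit square are totally ordered by $\prec$.

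Let $T$ be the triangle above the diagonal, and let $Q=(x,y)\in T$. The level sets of RR are lines through $(0,0)$, and those of RR\* are lines through $(1,1)$. Both measures increase away from the diagonal. Therefore $\{P\in T:P\prec Q\}$ is the open triangle $T_Q$ with vertices $(0,0)$, $(1,1)$, and $Q$. (Biggerstaff uses this picture to compare diagnostic tests. [10]) The triangle $T_Q$ occupies a fraction $r=y-x$ of $T$. For uniform $Q\in T$, the density of $r$ is $2(1-r)$.

The affine map that fixes the diagonal pointwise and sends $(0,1)$ to $Q$ carries $T$ onto $T_Q$. It preserves uniformity. It also preserves $\prec$, which is inclusion of triangles based on the diagonal. Let $c_n$ be the probability that $P_1\prec\dots\prec P_n$ for independent uniform points of $T$, with $c_0=1$. Conditioning on $P_n$ gives

$$c_n=c_{n-1}\int_0^1r^{n-1}\,2(1-r)\,dr=\frac{2c_{n-1}}{n(n+1)},\qquad\text{so}\qquad c_n=\frac{2^n}{n!\,(n+1)!}.$$

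(The same number arises for the different problem of random convex chains in a triangle. [11]) Hence $n$ points of $T$ are totally ordered with probability $n!\,c_n=2^n/(n+1)!$.

The same formula holds below the diagonal, since exchanging $x$ and $y$ inverts both relative risks. Every point below the diagonal precedes every point above it. Conditioning on the number $n$ of points above the diagonal, the required probability is

$$\sum_{n=0}^K\binom Kn2^{-K}\frac{2^n}{(n+1)!}\,\frac{2^{K-n}}{(K-n+1)!}=\frac1{(K+2)!}\sum_{n=0}^K\binom Kn\binom{K+2}{K+1-n}.$$

By Vandermonde's identity, this equals $\binom{2K+2}{K+1}/(K+2)!=C_{K+1}/(K+1)!$. ∎

### Theorem 4: For two strata with independent uniform risks, the $i$th and $j$th measures of the chain agree with probability $1-|i-j|/24$.

Proof: Sort the four risks as $a<b<c<d$. Independently of these values, $\{p_1,p_4\}$ is equally likely to be any of the six pairs. Unless it is $\{a,d\}$ or $\{b,c\}$, monotonicity alone determines the sign of $\Delta k$ for every link $k$. In those two cases, the sign is determined by whether the event

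$$E_k=\{k(d)-k(c)>k(b)-k(a)\}$$

occurs. If $g\circ f^{-1}$ is convex, then $E_f\subseteq E_g$, because chord slopes of a convex function increase. So $f$ and $g$ disagree with probability $[\Pr(E_g)-\Pr(E_f)]/3$.

For RR, the ratios $a/b$ and $c/d$ are independent, with densities $1$ and $3x^2$ on $(0,1)$. Thus $\Pr(E_{\mathrm{RR}})=\Pr(a/b>c/d)=1/4$.

For HR, the map $p\mapsto-\log(1-p)$ turns the risks into ordered standard exponentials $x_1<x_2<x_3<x_4$. The event is $x_4>x_2x_3/x_1$. Integrating out $x_4$ and substituting $x_2=sx_1$ and $x_3=tx_1$ gives

$$\Pr(E_{\mathrm{HR}})=24\iint_{1<s<t}\int_0^\infty x_1^2e^{-x_1(1+s)(1+t)}\,dx_1\,ds\,dt=24\left(\int_1^\infty\frac{ds}{(1+s)^3}\right)^2=\frac38.$$

Replacing $k(p)$ by $-k(1-p)$ replaces $\Pr(E_k)$ by $1-\Pr(E_k)$, and this reflection reverses the chain. The five probabilities along the chain are therefore $\frac28,\frac38,\frac48,\frac58,\frac68$, which gives the formula. ∎

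## Appendix B

In this appendix, we show that (5) holds in the sense of distributions when $f$ and $g$ are analytic and the forced link $h$ is only continuous.

The derivation of (6) and (7) uses no smoothness of $h$. Let $\xi_\varepsilon(x)$ be any of the four arguments of $H$ in (7). Since $b'\ne0$, each $\xi_\varepsilon$ is a diffeomorphism on a small neighborhood $V$ of the chosen point, for all small $\varepsilon$. For a smooth function $\chi$ with compact support in $V$,

$$\int\chi(x)H(\xi_\varepsilon(x))\,dx=\int H(y)\,\chi(\xi_\varepsilon^{-1}(y))\,\big|\partial_y\xi_\varepsilon^{-1}(y)\big|\,dy.$$

The factor multiplying $H(y)$ is smooth in $(y,\varepsilon)$ and supported in a fixed compact set of $y$. So the integral is smooth in $\varepsilon$, and each of its derivatives at $\varepsilon=0$ depends continuously on $H$ under locally uniform convergence.

For smooth $H$, the chain rule expresses such a derivative as a finite sum of terms $\int\chi(x)\,a_j(x)\,H^{(j)}(\xi_0(x))\,dx$, with smooth coefficients $a_j$ that do not depend on $H$. Read as distributional pairings, these terms also depend continuously on $H$. Approximating $H$ by smooth functions shows that the chain rule expressions remain valid for continuous $H$.

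Now multiply (7) by $\chi$, integrate, and take the first and third derivatives at $\varepsilon=0$. This gives (8) as identities of distributions. The rest of the proof of Lemma 3 uses only differentiation, multiplication by smooth functions, and composition with the diffeomorphism $b$. These operations obey the same rules for distributions, so (5) follows.

## Appendix C

In this appendix, we show that Theorem 1 is false for infinitely differentiable links with positive derivative.

Let $h(p)=4p-1$, with range $J=(-1,3)$. Put $E(u)=e^u-u^2/2$, so that $1\le E'<20$ on $J$. Let $W$ be smooth, convex, zero on $(-1,1]$, and positive on $(1,3)$. Define links $f=F\circ h$ and $g=G\circ h$ by

$$F(u)=20u-E(u),\qquad G(u)=E(u)+W(u).$$

Consider (3). If $m\le0$, all four arguments are below 1, so $\Delta f=-\Delta g$. If $m>0$, then $S_E'(t)=2(e^m\sinh t-t)\ge0$ and $S_W$ is nondecreasing. So $S_F$ is nonincreasing and $S_G$ is nondecreasing. By Lemma 1(c), $f$ and $g$ force $h$.

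However, $E''$ changes sign at 0, so $f$ and $g$ cross at $p=1/4$, and (i) fails. The function $E'$ is not even near 0, so (ii) fails. Finally, $u=\alpha F+\beta G+\gamma$ on $(-1,1)$ requires $\alpha=\beta=1/20$ and $\gamma=0$. That identity is false wherever $W>0$, so (iii) fails.
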